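# The Doubly Exponential Cost of Convex Multiclass Learning under Gaussian Marginals

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much data the standard convex methods for $k$-class linear classification need when the examples are Gaussian in $\mathbb R^d$. Our main result is that the minimax excess cross-entropy of softmax regression from $n$ samples is $(d/n)^{1/2^{k-2}}$, up to $\mathrm{poly}(k)$ and logarithmic factors. Thus any estimator that outputs a weight matrix needs $2^{2^{\Omega(k)}}$ samples to reach excess loss $1/\mathrm{poly}(k)$, although the model is well specified and polynomially many samples suffice for an improper estimator. The lower bound extends to every label-symmetric convex surrogate of the 0-1 loss. We also show that the worst-case error rate of the multiclass perceptron over $T$ rounds is $(d/T)^{1/(2^k-1)}$, up to $\mathrm{poly}(k)$ factors. This replaces the quasi-polynomial lower bound of Diakonikolas, Iakovidis and Ma by a tight doubly exponential one. Finally, we give a noiseless problem with equiprobable classes on which stochastic gradient descent on the cross-entropy has error $1-o(1)$ after $2^{k^{0.99}}$ steps. With exponentially small label noise, the exact minimizer of the cross-entropy has error $1-o(1)$ as well.

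## 1 Introduction

A $k$-class linear classifier ($k$-MLC) labels $x\in\mathbb R^d$ by $f_W(x)=\arg\max_{i\in[k]}w_i\cdot x$, where the rows $w_i$ of $W\in\mathbb R^{k\times d}$ are distinct. It is usually trained by minimizing a convex function of $W$. The most common choice is the cross-entropy of the softmax probabilities $p_W(x)_i\propto e^{w_i\cdot x}$. The multiclass perceptron [CS03] and multiclass support vector machines follow the same pattern.

For two classes and Gaussian examples these methods work well. Logistic regression has excess risk $O(d/n)$ once $n\gtrsim d\max\{1,\|w\|\}$ [CLM24]. The error of the perceptron decays as $T^{-1/3}$ [Bau90, BSS95]. If the best halfspace has error $\mathrm{opt}$, gradient descent on the logistic loss reaches error $\widetilde O(\sqrt{\mathrm{opt}})$ [FCG21]. One-third laws have also been derived for multiclass softmax training in teacher-student models [LLPG26, KTR26].

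Diakonikolas, Iakovidis and Ma [DIM26] found that the multiclass worst case is different. On noiseless Gaussian data, the perceptron can need $k^{\Omega(\log k)}$ rounds to reach error $1/\mathrm{poly}(k)$, and $\epsilon^{-\Omega(k)}$ rounds to reach an exponentially small error $\epsilon$. They therefore replaced the weight matrix by a tournament of pairwise separators, an approach that now gives error $\widetilde O(k\,\mathrm{opt})+\epsilon$ in polynomial time [DKM26]. Their lower bound concerns one algorithm and has no matching upper bound, which leaves a broader question.

> *Is the obstruction peculiar to the perceptron, or does it affect every attempt to fit a weight matrix to a convex loss? How large is it?*

We show that the obstruction is information-theoretic, and we compute its exponent exactly.

**Definition 1.1 (Convex Surrogate).** A convex surrogate is a function $\ell:\mathbb R^k\times[k]\to[0,\infty)$ that is convex in its first argument, is invariant under relabeling the classes, and satisfies $\ell(z,y)\ge1$ whenever $z_j\ge z_y$ for some $j\ne y$.

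Examples include the cross-entropy measured in bits, the exponential loss, and the usual multiclass hinge losses. Let $P_W$ denote the law of $(x,y)$ when $x\sim\mathcal N(0,I_d)$ and $y\sim p_W(x)$. The excess cross-entropy of $\widehat W$ under $P_W$ is $\mathrm{KL}(P_W\|P_{\widehat W})$. A *proper estimator* is any randomized map from $n$ i.i.d. labeled examples to a matrix $\widehat W$. Neither its running time nor the norm of $W$ or $\widehat W$ is restricted.

**Theorem 1.2 (Minimax Rate of Softmax Regression).** *Let $k\ge2$ and $n\ge d\ge2k$.*

1. *With the infimum taken over proper estimators,*
$$k^{-O(1)}\Big(\frac dn\Big)^{1/2^{k-2}}\le\ \inf_{\widehat W}\sup_W\ \mathbf E\,\mathrm{KL}(P_W\|P_{\widehat W})\ \le k^{O(1)}\Big(\frac{d\ln^3n}{n}\Big)^{1/2^{k-2}}.$$
2. *For every convex surrogate $\ell$ and every proper estimator, there is a $k$-MLC $f$ such that, on noiseless Gaussian examples, $\mathbf E\,\ell(\widehat Wx,f(x))\ge k^{-O(1)}(d/n)^{1/2^{k-2}}$.*
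3. *An estimator that may output any conditional distribution achieves expected excess cross-entropy $O(dk\ln^2n/n)$ for every $W$.*

The rate is about $d/n$ for two classes and $\sqrt{d/n}$ for three, and each further class takes another square root. Gaps between proper and improper logistic regression were known for worst-case distributions [HKL14, FKLMS18]. Here the design is Gaussian and the model is correct. Part 3 uses standard methods (compare [YB99]) and is included for contrast.

The same mechanism determines the classification error of the perceptron.

**Theorem 1.3 (Learning Curve of the Multiclass Perceptron).** *There is a constant $C$ such that, for $k\ge2$, $d\ge4k$ and $T\ge k^Cd$, the perceptron on noiseless Gaussian examples satisfies*
$$k^{-C}\Big(\frac dT\Big)^{1/(2^k-1)}\le\ \sup_{k\text{-MLC }f}\ \frac{\mathbf E[\text{mistakes in }T\text{ rounds}]}{T}\ \le k^{C}\Big(\frac dT\Big)^{1/(2^k-1)}.$$
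*Moreover, for large $k$, $d=4k$ and each $T\le2^{2^{k-Ck/\ln k}}$, there is a target for which the final classifier has error at least $k^{-C}$ with probability at least $2/3$.*

For $k=2$ this is the one-third law. In general the number of rounds grows as $\epsilon^{-(2^k-1)}$, compared with the lower bound $\epsilon^{-\Omega(k)}$ of [DIM26].

These theorems concern inverse-polynomial accuracy. The last one shows that softmax regression can be wrong on nearly every example. Here *SGD* starts at $0$ and takes $T$ gradient steps on the cross-entropy, with step sizes $\eta_t\in(0,1]$ and batches of $b$ fresh examples. It returns the $t$-th iterate with probability proportional to $\eta_t$. We call the schedule *convergent* if
$$1+\frac db\sum_t\eta_t^2\ \le\ k^{-4}\sum_t\eta_t .$$
For instance, $\eta_t=(t+1)^{-1/2}$ is convergent once $T\ge\mathrm{poly}(d,k)$.

**Theorem 1.4 (Softmax Regression Can Misclassify Almost Everything).** *There is a constant $c>0$ such that the following hold for every sufficiently large power of two $k$ and every $d\ge k$, with $N=2^{k^{0.99}}$.*

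1. *There is a distribution with Gaussian marginal on which some $k$-MLC has error at most $1/N$, while every minimizer of the population cross-entropy has error at least $1-k^{-c}$.*
2. *For every convergent schedule with $T\le N$, there is a $k$-MLC with equiprobable classes for which SGD on noiseless Gaussian examples has error at least $1-k^{-c}$ with probability at least $0.99$.*
3. *For every proper estimator with $n\le N$, there is a $W$ with $\mathbf E\,\mathrm{KL}(P_W\|P_{\widehat W})\ge c\ln k$.*

Binary convex losses can fail completely on specially constructed marginals [LS10, BLSS12]. Under the Gaussian they are known to lose a superconstant factor over $\mathrm{opt}$ [DKTZ20]. Part 1 is a complete failure under the Gaussian, on a distribution where the pairwise learner of [DIM26] has error $o(1)$.

**Preliminaries and Notation.** Throughout, $x\sim\mathcal N(0,I_d)$, $\|W\|$ is the Frobenius norm, $t_+=\max\{t,0\}$, and ties go to the smallest index. The letters $c,C$ denote absolute constants that may change between lines. For a labeling $f$, define
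$$\mathrm{err}(W)=\Pr[f_W(x)\ne f(x)],\quad L(W)=\mathbf E\max_j(w_j-w_{f(x)})\cdot x,\quad \mathrm{CE}(W)=-\mathbf E\ln p_W(x)_{f(x)} .$$
The perceptron loss $L$ and the cross-entropy $\mathrm{CE}$ are convex, and $0\le L\le\mathrm{CE}$. We write $H(P,Q)=\|\sqrt{dP}-\sqrt{dQ}\|_2$ for the Hellinger distance and $\|\cdot\|_{\psi_1}$ for the subexponential norm [Ver18].

As in [DIM26], our hard labelings $f$ are *limits of MLCs*. This means that there are matrices $W^{(M)}$ with distinct rows under which, for almost every $x$, the class $f(x)$ outscores all others by an amount tending to infinity with $M$.

It suffices to prove our lower bounds for such limits. Generate labels from $P_W$ as $\arg\max_i(w_i\cdot x+G_i)$, with independent Gumbel variables $G_i$. On finitely many examples, the labels given by $f_{W^{(M)}}$ and by $P_{W^{(M)}}$ almost surely agree with $f$ for all large $M$. The conditional entropy of the label under $P_{W^{(M)}}$ tends to $0$. By Fatou's lemma, lower bounds for $f$ therefore pass to $f_{W^{(M)}}$ and $P_{W^{(M)}}$ with arbitrarily small loss.

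## 2 Repeated Squaring of the Weights

**Hard Instance.** Put $\nu_1=e_1$ and $\nu_i=(e_i-e_k)/\sqrt2$ for $2\le i<k$. Define
$$f(x)=\min\{i<k:\ \nu_i\cdot x>0\},\qquad f(x)=k\ \text{ if there is no such }i.\tag{1}$$
This modifies the first-positive-coordinate instance of [DIM26]. Comparing with $x_k$ instead of $0$ gives every class inverse-polynomial mass. The labeling is a limit of MLCs, with $w_i=M^{k-i}\nu_i$ and $w_k=0$.

Suppose $w_i=r_i\nu_i$. The boundary between classes $i$ and $i+1$ is then tilted by an angle of about $r_{i+1}/r_i$. Small error forces the $r_i$ to grow geometrically, which is the blow-up found in [DIM26]. A convex loss also charges for the size of a mistake. On the tilted wedge the wrong class wins by about $r_{i+1}$, so the loss is about $r_{i+1}^2/r_i$. Each scale must therefore exceed the *square* of the next one. The same recursion appears in Khachiyan's semidefinite program with doubly exponential solutions (see [PT24]).

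To apply this reasoning to an arbitrary $W$, we use a margin version of the angle-to-error estimate in [DIM26]. Its proof is in Appendix B.1.

**Lemma 2.1 (Cost of a Tilted Boundary).** *There is $\beta=\Theta(k^{-4})$ such that, with $K=400/\beta^3$, the following hold for the labeling (1) and all $i<j$.*

1. *There is a set $F_{ij}\subseteq\nu_i^\perp$ of $(d-1)$-dimensional Gaussian measure at least $\beta$ such that $f(z+t\nu_i)=i$ and $f(z-t\nu_i)=j$ whenever $z\in F_{ij}$ and $0<t<1$.*
2. *Let $v\neq0$ and $\theta=\sin\angle(v,\nu_i)$. Let $\Delta_v(x)$ equal $(-v\cdot x)_+$ on class $i$, $(v\cdot x)_+$ on class $j$, and $0$ elsewhere. Then $\Pr[\Delta_v>0]\ge\theta/K$ and $\mathbf E\Delta_v\ge\theta^2\|v\|/K$.*

**Lemma 2.2 (Squaring).** *For the labeling (1), suppose $\mathrm{err}(W)\le1/(10K)$, and let $\lambda>0$ satisfy $\lambda\ge18KL(W)$. Then the numbers $r_i=\|w_i-w_k\|$, $i<k$, are positive, and*
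$$r_{i+1}\le3K\,\mathrm{err}(W)\,r_i,\qquad \frac{r_i}{\lambda}\ge\Big(\frac{r_{i+1}}{\lambda}\Big)^2\qquad(1\le i\le k-2).$$
*Furthermore, $\sin^2\angle(w_1-w_k,\nu_1)\le\lambda/r_1$.*

*Proof.* By Lemma 2.1(1), every class has mass at least $\beta/5>\mathrm{err}(W)$. So every class is sometimes predicted, and the rows of $W$ are distinct. Let $\theta_{ij}=\sin\angle(w_i-w_j,\nu_i)$ and $\theta_i=\max_{j>i}\theta_{ij}$. Lemma 2.1(2) gives
$$\theta_{ij}\le K\,\mathrm{err}(W)\le0.1,\qquad\theta_{ij}^2\|w_i-w_j\|\le KL(W).$$

The lines spanned by $\nu_i$ and $\nu_{i+1}$ meet at an angle of at least $60^\circ$. Hence $w_{i+1}-w_k$ is at distance at least $0.8r_{i+1}$ from $\mathbb R\nu_i$. Writing this vector as $(w_i-w_k)-(w_i-w_{i+1})$ shows that the distance is at most $\theta_i(2r_i+r_{i+1})$. It follows that $r_{i+1}\le3\theta_ir_i$, which proves the first claim.

In particular $r_{i+1}\le0.3r_i$, so $\|w_i-w_j\|\ge0.7r_i$ for all $j>i$. Thus $\theta_i^2r_i\le2KL(W)\le\lambda/9$. This gives the last claim, and also $r_{i+1}^2\le9\theta_i^2r_i^2\le\lambda r_i$. ∎

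**Compressing a Weight Matrix.** Our upper bounds rest on a converse: no target needs more than one squaring per class.

Fix $W$ and $\eta\in(0,1]$. Take a minimum spanning tree of the rows of $W$, with edge lengths $t_1\le\dots\le t_{k-1}$, and set $t_0=0$. Define
$$B_m=\eta^{-(2^m-1)},\qquad\alpha_0=1,\qquad\alpha_m=\min\{\alpha_{m-1},\,B_m/t_m\},$$
where $B_m/0=\infty$. Note that $B_m=B_{m-1}^2/\eta$. The *$\eta$-compression* of $W$ is the matrix $U$ with $u_1=0$ and $u_i-u_j=\alpha_m(w_i-w_j)$ when $\{i,j\}$ is the $m$-th edge. That edge has length at most $B_m$ in $U$, so $\|U\|^2\le k^3B_{k-1}^2$.

**Lemma 2.3 (Compression).** *The $\eta$-compression $U$ of any $W$ satisfies $\mathrm{KL}(P_W\|P_U)=O(k^4\eta)$. For every $k$-MLC $f$, there is a $U$ with $\mathrm{CE}(U)=O(k^4\eta)$ and $\|U\|^2\le k^3\eta^{-(2^k-2)}$.*

The proof is in Appendix B.2.

## 3 The Minimax Rate: Proof of Theorem 1.2

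**Lower Bound.** A matrix with small loss has an enormous top scale, so it must locate the first boundary very precisely. We show that a small sample cannot supply this precision.

**Lemma 3.1 (Small Loss Reveals the First Boundary).** *Let $\ell$ be a convex surrogate, let $f$ be the labeling (1), and let $0<\epsilon\le1/(10K)$. If $\mathbf E\,\ell(Wx,f(x))\le\epsilon$, then $w_1\ne w_k$ and $\sin\angle(w_1-w_k,\nu_1)\le(K\epsilon)^{2^{k-2}}$.*

*Proof.* By Definition 1.1, $\mathrm{err}(W)\le\epsilon$. The points with loss above $1/2$ have measure at most $2\epsilon$. The slab
$$\{z+t\nu_{k-1}:\ z\in F_{k-1,k},\ 0<t<11\epsilon/\beta\}$$
has measure greater than $2\epsilon$ and is disjoint from its mirror image. So there is a pair $z\pm t\nu_{k-1}$ at which both losses are at most $1/2$. At both points the true class has a positive margin over the other class in $\{k-1,k\}$. These margins sum to at most $2tr_{k-1}$. One of them, say $m$, therefore satisfies $0<m\le11\epsilon r_{k-1}/\beta$.

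By symmetry, for all $y\ne j$ there is a score vector $s^0$ with $s^0_y-s^0_j=m$ and $\ell(s^0,y)\le1/2$. Let $s$ be any score vector with $\Delta=s_j-s_y>0$. The vector $(\Delta s^0+ms)/(m+\Delta)$ ties $y$ with $j$, so its loss is at least $1$. Convexity gives $m+\Delta\le\Delta/2+m\,\ell(s,y)$, and hence $\Delta\le2m\,\ell(s,y)$.

Taking expectations, $L(W)\le2m\epsilon\le22\epsilon^2r_{k-1}/\beta$. Lemma 2.2 thus applies with $\lambda=(K\epsilon)^2r_{k-1}$. It gives $r_1/\lambda\ge(K\epsilon)^{-2^{k-1}}$, and the angle bound follows. ∎

Now replace $\nu_1$ in (1) by a uniformly random unit vector $\xi\in\mathrm{span}(e_1,e_{k+1},\dots,e_d)$. The result is a rotation of (1). Its labels depend on $\xi$ only through the signs of $\xi\cdot x$. Apply Fact A.1 with $D=d-k\ge d/2$. With probability at least $1/2$, the estimator fails to achieve $\sin\angle(\widehat w_1-\widehat w_k,\xi)\le d/(8en)$. By Lemma 3.1, its loss then exceeds
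$$\frac1{10K}\Big(\frac d{8en}\Big)^{1/2^{k-2}}.$$
Passing from the limit to $f_{W^{(M)}}$ proves part 2. Passing to $P_{W^{(M)}}$, with $\ell$ the cross-entropy in bits, proves the lower bound in part 1.

**Upper Bound.** The natural approach is to estimate $P_W$ to squared Hellinger distance $\delta\approx dk/n$ and then compress. An unseen event of probability $\delta$ can cost $B_{k-1}$ per example, so this approach gives only the exponent $1/2^{k-1}$.

To gain the missing factor of two, we choose a plausible matrix whose longest tree edge is least dominant. Dominance is measured by
$$\gamma(W)=\min\big\{1,\ \max\{1,t_{k-2}\}/t_{k-1}\big\}.$$

> **Algorithm 1: Proper Softmax Estimation**
>
> 1. Set $\delta=Cdk\ln n/n$ and $\eta=(\delta\ln^2n)^{1/2^{k-2}}$. If $\eta>1$, return $0$.
> 2. Select $W_0$ such that $P_{W_0}$ is within squared Hellinger distance $\delta$ of the truth with probability at least $1-n^{-3}$.
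> 3. Let $\mathcal S$ be the union of the segments $[W_0,W]$ over all $W$ with $H^2(P_{W_0},P_W)\le\delta$.
> 4. Choose $\widetilde W\in\mathcal S$ with $\gamma(\widetilde W)\ge\frac12\sup_{\mathcal S}\gamma$. Return its $\eta$-compression $U$.

If the longest edge of $\widetilde W$ is not dominant, the top scale of $U$ is only about $B_{k-2}$. Otherwise every matrix in $\mathcal S$ splits its rows into two distant clusters. Since $\mathcal S$ is connected, it is always the same split. An example can then fall on the wrong side of the top boundary only when it is very close to that boundary. Both cases give the following bound.

**Lemma 3.2 (The Top Scale Does Not Affect the Tail).** *For every $W\in\mathcal S$, the loss $Z=-\ln p_U(x)_y$ satisfies $\|Z\|_{\psi_1}=O(kB_{k-2}\ln n)$ under $P_W$.*

Appendix C justifies step 2, proves Lemma 3.2, and completes the proof of Theorem 1.2.

## 4 The Multiclass Perceptron: Proof of Theorem 1.3

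We use the version analyzed in [DIM26]. The entries of $W_0$ are independent standard Gaussians. In round $t=0,1,\dots$, the algorithm receives a fresh example $(x,y)$ and predicts $\widehat y=f_{W_t}(x)$. On a mistake, it adds $x$ to $w_y$ and subtracts $x$ from $w_{\widehat y}$.

Let $\epsilon=\frac1T\sum_{t<T}\mathbf E\,\mathrm{err}(W_t)$ be the expected mistake rate, and let $\bar\epsilon=\epsilon+d/T$. The mistake region is a cone, so a mistake is independent of $\|x\|$. Consequently,
$$\mathbf E\|W_{t+1}\|^2=\mathbf E\|W_t\|^2-2\,\mathbf EL(W_t)+2d\,\mathbf E\,\mathrm{err}(W_t).\tag{2}$$
Summing gives
$$\mathbf E\|W_t\|^2+2\sum_{s<t}\mathbf EL(W_s)\le2d\bar\epsilon T\qquad(t\le T).\tag{3}$$

**Upper Bound.** We run the classical comparator argument against the matrix $U$ of Lemma 2.3, with $\eta=(d/T)^{1/(2^k-1)}$. Every real $m$ satisfies $m\ge1-2\ln(1+e^{-m})$. A mistake therefore increases $\langle W_t,U\rangle$ by at least $1+2\ln p_U(x)_y$. By (3),
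$$\epsilon-2\,\mathrm{CE}(U)\le\frac{\mathbf E\langle W_T,U\rangle}{T}\le\|U\|\sqrt{\frac{2d\bar\epsilon}T}\le\frac{\bar\epsilon}2+\frac{d\|U\|^2}T .$$
The last term is at most $k^3\eta$, so $\epsilon=O(k^4\eta)$.

**Lower Bound.** Take the labeling (1). Inequality (3) says that the perceptron keeps $L$ small on average. To start the squaring, we also need the smallest scale to be large. The noise in the updates ensures this, as we prove in Appendix D.1.

**Lemma 4.1 (Update Noise Separates the Last Two Rows).** *Let $v_t$ be the value of $w_{k-1}-w_k$ in $W_t$, and let $d\ge4k$. Then*
$$\frac1T\sum_{t<T}\mathbf E\frac1{\|v_t\|}=O\Big(\frac{K\sqrt k\,\bar\epsilon}{d}\Big),\qquad\Pr\Big[\|v_T\|\le\frac1{10K}\Big]\le\frac1{10}.$$

Let $a=C_1Kk\bar\epsilon$ for a large constant $C_1$. Apply Markov's inequality at a uniformly random $t<T$, using (3) and Lemma 4.1. With positive probability, $W_t$ satisfies all of
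$$\mathrm{err}(W_t)\le\frac a{10K},\qquad18KL(W_t)\le da,\qquad r_1^2\le daT,\qquad r_{k-1}\ge\frac da .$$
If $a\le1$, Lemma 2.2 with $\lambda=da$ gives $r_1\ge da\cdot a^{-2^{k-1}}$. Comparing the two bounds on $r_1$ yields $T/d\ge a^{-(2^k-1)}$. This inequality is trivial if $a>1$. Hence
$$\epsilon\ge\frac1{C_1Kk}\Big(\frac dT\Big)^{1/(2^k-1)}-\frac dT .$$
The second term is at most half of the first once $T\ge(2C_1Kk)^{3/2}d$. The statement about the final classifier is proved in Appendix D.2.

## 5 Failure on Almost All Examples: Proof of Theorem 1.4

**Hard Instance.** We replace the decision list by a complete binary tree, so that every example passes through many levels. Let $k=2^h$, and identify the classes with the leaves $\sigma\in\{\pm1\}^h$. Each string $a$ with $1\le|a|<h$ has its own coordinate $x_a$. Two further coordinates span a plane $V$. Fix a unit vector $\xi\in V$ and put $x_\emptyset=\xi\cdot x$. The label $f(x)=\sigma$ is defined recursively by $\sigma_l=\mathrm{sign}(x_{\sigma_{<l}})$.

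For $v\in V$, let $W(v,s)$ be the matrix with rows
$$w_\sigma=\sigma_1v+\sum_{l=2}^hs_l\,\sigma_l\,e_{\sigma_{<l}} .$$
We write $W(s)$ when $v=s_1\xi$. Taking $s_l=M^{h+1-l}$ shows that $f$ is a limit of MLCs. These have equiprobable classes, by the symmetry described next.

The *flip* at a node $a$ exchanges its two subtrees, together with their labels and coordinates, and negates $x_a$. At the root it negates all of $V$. The flips and the sign changes of unused coordinates generate a finite group $\mathcal G_0$, which does not depend on $\xi$. Adding the reflection of $V$ that fixes $\xi$ gives a group $\mathcal G$. Both groups preserve the law of $(x,f(x))$, so they act on weight matrices by isometries that preserve $\mathrm{CE}$.

A flip at a node off the path to $\sigma$ fixes $\sigma$ and negates that node's coordinate. The flips are also transitive on the leaves. Hence the fixed matrices of $\mathcal G_0$ are the $W(v,s)$, and those of $\mathcal G$ are the $W(s)$. By convexity, averaging over either group does not increase $\mathrm{CE}$.

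**Squaring Stops Before the Leaves.** Set $m=\lceil0.995h\rceil$. Weights of size $\mathrm{poly}(N)$ cannot support $m$ squarings. The lowest $\Omega(h)$ levels must then use scales that are bounded on average, and at such scales a wrong leaf almost always has the highest score.

**Lemma 5.1 (Dichotomy).** *There is a constant $c_0\in(0,1)$ such that, if $\Lambda>0$ and $L(W(v,s))\le c_0\Lambda$, then either $\|v\|\ge\Lambda2^{2^{m-1}}$ or $\sum_{l>m}|s_l|\le4\Lambda$.*

**Lemma 5.2 (Bounded Scales Give Wrong Labels).** *For every $A\ge1$ there is $c>0$ such that the following holds for large $k$. Suppose that $s_l\ge1/2$ for all $l$, that $s_1\le N^2$, and that $L(W(s))\le Ah$. Then, with probability at least $1-k^{-c}$, some class outscores $f(x)$ by more than $1$ under $W(s)$.*

The condition $s_l\ge1/2$ will come from stationarity. Let $\mu=\sqrt{2/\pi}$, so that the expected score of the true label is $\mu\sum_ls_l$. Gaussian integration by parts gives
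$$\frac{\partial\,\mathrm{CE}(W(s))}{\partial s_l}=q_ls_l-\mu,\qquad q_l=\mathbf E\sum_{|a|=l-1}\mathbf{Var}_{\sigma\sim p_{W(s)}(x)}\big[\sigma_l\mathbf 1\{\sigma_{<l}=a\}\big]\in[0,1].\tag{4}$$

*Proof of Theorem 1.4(1).* Replace $f(x)$ by a uniformly random label with probability $\kappa=1/N$. Then $f$ has error less than $\kappa$, and so does some $k$-MLC. The noisy cross-entropy equals
$$(1-\kappa)\,\mathrm{CE}(W)+\kappa\,\mathbf E\ln\sum_je^{w_j\cdot x}=\mathrm{CE}(W)+\kappa\,\mathbf E[w_{f(x)}\cdot x].$$
This function is $\mathcal G$-invariant. It is coercive and strictly convex modulo adding one vector to all rows. So every minimizer is such a shift of a single $W(s)$.

By (4), this $s$ satisfies $q_ls_l=(1-\kappa)\mu$, and hence $s_l\ge1/2$. Comparing with $W=0$ gives $\mathrm{CE}(W(s))+\kappa\mu\sum_ls_l\le\ln k$. Thus $L(W(s))\le h$ and $s_1\le N^2$. By Lemma 5.2, the minimizer predicts the noisy label with probability at most $k^{-c}+1/k$. ∎

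The two lemmas and parts 2 and 3 are proved in Appendix E.

## 6 Conclusions and Limitations

Fitting a single weight matrix to a convex loss can require one squaring of the weights per class, and never requires more. This determines the minimax exponent of softmax regression and the worst-case learning curve of the multiclass perceptron under Gaussian marginals.

Our lower bounds are worst-case. They use targets with a hierarchy of decisions, and they do not contradict faster asymptotic rates for a fixed well-conditioned target. Theorem 1.2 concerns the loss: with clean labels, linear programming still finds a matrix with small 0-1 error from polynomially many samples. Algorithm 1 is not claimed to be efficient, and the polynomial factors in $k$ are not optimized. Theorem 1.4(2) covers convergent schedules with fresh examples. We do not know whether the perceptron also has error $1-o(1)$ on the balanced tree.

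## References

- [Bau90] E. Baum. The perceptron algorithm is fast for nonmalicious distributions. *Neural Computation*, 1990.
- [Bir06] L. Birgé. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.*, 2006.
- [BLSS12] S. Ben-David, D. Loker, N. Srebro, K. Sridharan. Minimizing the misclassification error rate using a surrogate convex loss. ICML 2012.
- [BSS95] N. Barkai, H. S. Seung, H. Sompolinsky. Local and global convergence of on-line learning. *Phys. Rev. Lett.*, 1995.
- [CLM24] H. Chardon, M. Lerasle, J. Mourtada. Finite-sample performance of the maximum likelihood estimator in logistic regression. arXiv:2411.02137.
- [Cov65] T. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Trans. Electronic Computers*, 1965.
- [CS03] K. Crammer, Y. Singer. Ultraconservative online algorithms for multiclass problems. *JMLR*, 2003.
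- [DIM26] I. Diakonikolas, G. Iakovidis, M. Ma. Polynomial-time robust multiclass linear classification under Gaussian marginals. arXiv:2605.21428.
- [DKM26] I. Diakonikolas, D. Kane, M. Ma. Robust learning of multi-index models under logconcave distributions via weak partial learners. arXiv:2610.41961.
- [DKTZ20] I. Diakonikolas, V. Kontonis, C. Tzamos, N. Zarifis. Non-convex SGD learns halfspaces with adversarial label noise. NeurIPS 2020.
- [FCG21] S. Frei, Y. Cao, Q. Gu. Agnostic learning of halfspaces with gradient descent via soft margins. ICML 2021.
- [FKLMS18] D. Foster, S. Kale, H. Luo, M. Mohri, K. Sridharan. Logistic regression: the importance of being improper. COLT 2018.
- [HKL14] E. Hazan, T. Koren, K. Levy. Logistic regression: tight bounds for stochastic and online optimization. COLT 2014.
- [KTR26] M. Kühn, Y. Thelge, B. Rosenow. A boundary-layer mechanism for one-third scaling in online softmax classification. arXiv:2605.22341.
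- [LLPG26] Y. Liu, Z. Liu, C. Pehlevan, J. Gore. Universal one-third time scaling in learning peaked distributions. arXiv:2602.03685.
- [Lon95] P. Long. On the sample complexity of PAC learning half-spaces against the uniform distribution. *IEEE Trans. Neural Networks*, 1995.
- [LS10] P. Long, R. Servedio. Random classification noise defeats all convex potential boosters. *Machine Learning*, 2010.
- [PT24] G. Pataki, A. Touzov. How do exponential size solutions arise in semidefinite programming? *SIAM J. Optim.*, 2024.
- [SZ13] O. Shamir, T. Zhang. Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes. ICML 2013.
- [Ver18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- [YB99] Y. Yang, A. Barron. Information-theoretic determination of minimax rates of convergence. *Ann. Statist.*, 1999.

# Supplementary Material

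Appendix A collects standard facts. Appendices B–E contain the proofs deferred from Sections 2–5.

## A Omitted Facts and Preliminaries

**Fact A.1 (Hidden Direction, after [Lon95]).** *Let $\xi$ be uniform on the unit sphere of a subspace of dimension $D+1$, where $1\le D<n$. An estimator sees $n$ Gaussian points and the signs of their inner products with $\xi$. With probability at most $1/2$, it outputs a vector $v\ne0$ with $\sin\angle(v,\xi)\le D/(4en)$.*

*Proof.* Fix the points and the estimator's randomness. Outside a null set of $\xi$, there are at most $2(en/D)^D$ sign patterns [Cov65], and hence at most that many outputs. We may assume $v$ lies in the subspace, since projecting a successful output only decreases the sine.

For fixed $v$, the squared sine has law $\mathrm{Beta}(D/2,1/2)$, which stochastically dominates $\mathrm{Beta}(D/2,1)$. So the sine is at most $\vartheta$ with probability at most $\vartheta^D$. A union bound gives $2\cdot4^{-D}\le1/2$. ∎

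**Fact A.2 (Le Cam–Birgé Selection [Bir06]).** *For a finite set $\mathcal Q$ of distributions, there is an estimator $\widehat Q\in\mathcal Q$ with the following property. For any $P$ and $\zeta\in(0,1/2)$, given $n$ samples from $P$, with probability at least $1-\zeta$,*
$$H^2(P,\widehat Q)\le C\Big(\min_{Q\in\mathcal Q}H^2(P,Q)+\frac{\ln(|\mathcal Q|/\zeta)}n\Big).$$

**Fact A.3 (Change of Measure).** *Let $F(p,q)=p\ln(p/q)-p+q$. For $p,p'\in[0,1]$ and $q\in(0,1]$,*
$$F(p,q)\le2F(p',q)+C\big(1+\ln(1/q)\big)\big(\sqrt p-\sqrt{p'}\big)^2 .$$

*Proof.* Put $G(s)=F(s^2,q)$ and $r=s^2/q$. Then $G'(s)^2/G(s)=4r\ln^2r/(r\ln r-r+1)$. This ratio is bounded on bounded intervals and is $O(\ln r)$ as $r\to\infty$. Since $r\le1/q$, the function $\sqrt G$ is $O(\sqrt{1+\ln(1/q)})$-Lipschitz on $[0,1]$. ∎

**Fact A.4 (Gaussian Inequalities [Ver18]).** *A $\varsigma$-Lipschitz function of a standard Gaussian vector deviates from its mean by $t$ or more with probability at most $2e^{-ct^2/\varsigma^2}$. If $J$ centered jointly Gaussian variables have pairwise $L_2$ distances at least $\varsigma$, their expected maximum is at least $c\varsigma\sqrt{\ln J}$.*

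## B Omitted Details from Section 2

### B.1 Proof of Lemma 2.1

Let $\tau=\sqrt{2\ln k}$. Define $F_{ij}$ as the set of $z\in\nu_i^\perp$ such that

- $z_1\le0$ and $z_k\in[\tau+1,\tau+2]$;
- $z_j>\tau+3$, if $j<k$;
- $z_l<\tau$ for all $l\in\{2,\dots,k-1\}\setminus\{i,j\}$.

Moving a distance less than $1$ along $\nu_i$ changes only coordinates $i$ and $k$, each by less than $1$. Along this segment, test $j$ in (1) passes if $j<k$, and all tests other than $i$ and $j$ fail. The labels are therefore as claimed.

The conditions on the different coordinates are independent. The last group holds with probability at least $1-ke^{-\tau^2/2}/2=1/2$, and $z_k$ has variance $1$ or $1/2$. So $F_{ij}$ has measure at least
$$c\,e^{-(\tau+2)^2-(\tau+4)^2/2}=\Omega(k^{-3}e^{-8\tau})=\Omega(k^{-4}).$$

For part 2, assume $\theta>0$. For Gaussian $z\in\nu_i^\perp$ we have $v\cdot z\sim\mathcal N(0,\theta^2\|v\|^2)$. Hence the points of $F_{ij}$ with $|v\cdot z|\ge\beta\theta\|v\|/2$ have measure at least $\beta/2$.

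For such a point and $|t|<\beta\theta/4$, the quantity $v\cdot(z+t\nu_i)$ has constant sign and magnitude at least $\beta\theta\|v\|/4$. That sign is wrong on one half of the interval, and each half has Gaussian measure at least $\beta\theta/20$. Thus
$$\Pr[\Delta_v\ge\beta\theta\|v\|/4]\ge\beta^2\theta/40,$$
which gives both claims. ∎

### B.2 Proof of Lemma 2.3

Fix $i\ne j$, and let $m$ be the largest index of an edge on the tree path between them. Since the tree is minimal, $\|w_i-w_j\|\ge t_m$. If $\alpha_m=1$, then $u_i-u_j=w_i-w_j$.

Otherwise call the pair *far*. Let $m'\ge1$ be the least index with $\alpha_{m'}=\alpha_m$, so that $\alpha_{m'}t_{m'}=B_{m'}$. Write $u_i-u_j=a+b$ with $a=\alpha_m(w_i-w_j)$. Then $\|a\|\ge B_{m'}$. Only path edges of index less than $m'$ contribute to $b$, so $1+\|b\|\le kB_{m'-1}$. Consequently,
$$(1+\|b\|)^2/\|a\|\le k^2\eta.\tag{5}$$

Let $p=p_W(x)$ and $q=p_U(x)$. Pairs that are not far contribute equal terms to $1/p_i$ and $1/q_i$. Therefore
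$$\ln\frac{p_i}{q_i}\le\ln\Big(1+\sum_{j:\,(i,j)\text{ far}}e^{(u_j-u_i)\cdot x}\Big)\le\sum_{j:\,(i,j)\text{ far}}\ln\big(1+e^{(u_j-u_i)\cdot x}\big).$$

Fix a far pair. Since $\alpha_m\le1$, we have $p_i\le\min\{1,e^{(w_i-w_j)\cdot x}\}\le\min\{1,e^{a\cdot x}\}$. Let $R$ be the norm of the projection of $x$ onto a plane containing $a$ and $b$. Put $z=a\cdot x$ and $s=\|b\|R$. The contribution of this pair to $\sum_ip_i\ln(p_i/q_i)$ is at most
$$\min\{1,e^z\}\ln(1+e^{s-z})\le2(1+s)\,e^{-(|z|-s)_+/2},$$
as one checks separately for $z<0$, $0\le z\le s$ and $z>s$.

Given $R$, the direction in the plane is uniform, so $\Pr[|z|\le t\mid R]\le t/(\|a\|R)$. The conditional expectation of the right side is thus at most $2(1+s)(2+s)/(\|a\|R)$. Both $\mathbf ER$ and $\mathbf E[1/R]$ are finite. By (5), the pair contributes $O(k^2\eta)$, and summing over pairs proves the first claim.

For $f=f_W$, apply the first claim to $MW$. The rows are distinct, so the compression $U$ does not depend on $M$ once $M$ is large. By dominated convergence, $\mathrm{KL}(P_{MW}\|P_U)\to\mathrm{CE}(U)$. ∎

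## C Omitted Details from Section 3

### C.1 The Hellinger Estimate

Suppose $J$ models $P_W$ have pairwise squared Hellinger distances above $2/n$. Their total variation distances then exceed $1/n$. Generate their labels from the same $x$ and the same Gumbel variables. Any two models disagree with probability greater than $1/n$, so some $m=\lceil2n\ln J\rceil$ draws distinguish all pairs.

The labels on these draws are determined by the signs of at most $mk^2$ affine functions of $W\in\mathbb R^{kd}$. There are at most $(2mk^2+1)^{kd}$ sign patterns. Since $n\ge d\ge2k$, this gives $\ln J=O(dk\ln n)$. A maximal packing is a cover, so Fact A.2 supplies the estimate $W_0$ in step 2 of Algorithm 1.

Next let $W'=(1-\lambda)W_0+\lambda W$ with $\lambda\in[0,1]$. At each $x$, the vector $g=p_{W_0}^{1-\lambda}p_W^\lambda$ lies coordinatewise between $p_{W_0}$ and $p_W$. Moreover, $\sqrt{p_{W'}}$ is the unit vector nearest to $\sqrt g$. Hence $H(P_{W_0},P_{W'})\le2H(P_{W_0},P_W)$, and
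$$H^2(P_W,P_{W'})\le16\delta\qquad\text{for all }W,W'\in\mathcal S.\tag{6}$$

### C.2 Proof of Lemma 3.2

Write $B=B_{k-2}$ and $\tilde\gamma=\gamma(\widetilde W)$. The choice of $\eta$ gives $B\delta\ln^2n=\eta$, so $B_{k-1}\le B/\delta$. Let $\hat t=\alpha_{k-1}t_{k-1}$ be the compressed length of the last edge of $\widetilde W$. Since $\alpha_{k-2}\max\{1,t_{k-2}\}\le B$,
$$\hat t\le\min\{B/\delta,\ B/\tilde\gamma\}.\tag{7}$$

Deleting this edge splits the classes into two sides, which we record by $\chi:[k]\to\{\pm1\}$. Let $\xi$ be the unit vector along the edge, oriented toward the positive side. Expand each $u_j-u_y$ along the tree in the inequality $Z\le\ln k+\max_j(u_j-u_y)\cdot x$. This gives
$$0\le Z\le Z_0+\hat t\,\big(-\chi(y)\,\xi\cdot x\big)_+,\qquad\|Z_0\|_{\psi_1}=O(kB).\tag{8}$$
Here $Z_0$ is $\ln k$ plus the sum of $|(u_i-u_j)\cdot x|$ over the other tree edges. If $\tilde\gamma\ge1/(6k)$, then $\hat t\le6kB$ and the lemma follows.

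Otherwise, every $W\in\mathcal S$ has $\gamma(W)\le2\tilde\gamma<1/(3k)$. In the tree of such a $W$, rows on the same side of the last edge are at distance less than $t_{k-1}/3$. Rows on opposite sides are at distance between $t_{k-1}$ and $4t_{k-1}/3$. So two rows are on the same side exactly when their distance is less than half the diameter of the set of rows, and equality never occurs. The bipartition is therefore locally constant on $\mathcal S$. Since $\mathcal S$ is connected, it is given by $\chi$ for every $W\in\mathcal S$.

Fix $W\in\mathcal S$, and let $\xi_W$ be the direction of its last edge, oriented by $\chi$. Under $P_W$, the variable $\Delta=\max_j(w_j-w_y)\cdot x$ satisfies $\Pr[\Delta>s]\le ke^{-s}$. Taking $j$ on the side opposite to $y$ shows that
$$t_{k-1}\big(-\chi(y)\,\xi_W\cdot x\big)_+\le\Delta+\sum_{\text{other edges }\{i,i'\}}|(w_i-w_{i'})\cdot x| .$$
The right side has $\psi_1$ norm $O(k\max\{1,t_{k-2}\})$. Thus, under $P_W$,
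$$\big\|(-\chi(y)\,\xi_W\cdot x)_+\big\|_{\psi_1}=O(k\tilde\gamma).\tag{9}$$

Splitting according to whether $|\xi_W\cdot x|\le Ck\tilde\gamma\ln n$, we obtain
$$P_W[\chi(y)\,\xi_W\cdot x<0]=O(k\tilde\gamma\ln n+1/n).$$
The same holds for $\widetilde W$ and $\xi$. By (6), every event $E$ satisfies $P_W(E)\le2P_{\widetilde W}(E)+32\delta$. So the signs of $\xi\cdot x$ and $\xi_W\cdot x$ differ with probability $O(k\tilde\gamma\ln n+\delta)$. This probability equals $\angle(\xi,\xi_W)/\pi$, and hence $\|\xi-\xi_W\|=O(k\tilde\gamma\ln n+\delta)$.

Together with (9), this bounds the $\psi_1$ norm of the last term of (8) by $O(\hat t(k\tilde\gamma\ln n+\delta))$. By (7), that is $O(kB\ln n)$. ∎

### C.3 The Upper Bounds in Theorem 1.2

If $\eta>1$, the output $0$ has excess cross-entropy at most $\ln k$, which suffices. Assume $\eta\le1$, and suppose step 2 succeeds, so that the true matrix $W$ lies in $\mathcal S$.

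Apply Fact A.3 to each coordinate of $p_W$, $p_{\widetilde W}$ and $p_U$, and integrate over $x$. Use $Z\le\Gamma+(Z-\Gamma)_+$, the inequality $(\sqrt p-\sqrt{p'})^2\le p+p'$, and (6). For any $\Gamma\ge1$, this yields
$$\mathrm{KL}(P_W\|P_U)\le2\,\mathrm{KL}(P_{\widetilde W}\|P_U)+C\Big(\Gamma\delta+\mathbf E_{P_W}(Z-\Gamma)_++\mathbf E_{P_{\widetilde W}}(Z-\Gamma)_+\Big).$$
Take $\Gamma=CkB_{k-2}\ln^2n$. By Lemma 3.2, the two expectations are $O(\Gamma/n)$. Also $\Gamma\delta=O(k\eta)$. By Lemma 2.3, the total is $O(k^4\eta)$.

If step 2 fails, the divergence is at most $\ln k+kB_{k-1}=O(kn^2)$. This event contributes $O(k/n)=O(k\eta)$ to the expectation. Part 1 follows.

For part 3, output $q=(1-1/n)p_{W_0}+1/(nk)$. Then $\ln(1/q_i)\le\ln(nk)$ and $\mathrm{KL}(p_{W_0}\|q)\le2/n$. Fact A.3 with $p'=p_{W_0}$ bounds the expected excess cross-entropy by $O(\delta\ln n)$. ∎

## D Omitted Details from Section 4

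### D.1 Proof of Lemma 4.1

Let $\Pi$ be the projection onto coordinates $k+1,\dots,d$, and let $\rho_t=\|\Pi v_t\|$. Call a round *active* if it is a mistake in which $y$ or $\widehat y$ lies in $\{k-1,k\}$. An active round adds $\pm x$ or $\pm2x$ to $v_t$, and other rounds leave it unchanged. Since $\Pi\nu_{k-1}=0$, Lemma 2.1(2) gives
$$\frac{\rho_t}{K\|v_t\|}\le\Pr[\text{round }t\text{ is active}\mid W_t]\le\mathrm{err}(W_t).\tag{10}$$

Given $W_t$, choose a $2k$-dimensional subspace $E$ containing $e_1,\dots,e_k$ and all rows of $W_t$. Let $R_1$ and $R_2$ be the norms of the components of $x$ in $E$ and $E^\perp$. They are chi variables with $2k$ and $d-2k\ge d/2\ge4$ degrees of freedom. They are independent of $(y,\widehat y)$, which depends only on the direction of the component in $E$. The map $\Pi$ sends $E$ into itself and fixes $E^\perp$. So in an active round,
$$\rho_{t+1}\ge R_2,\qquad\rho_{t+1}\ge\sqrt{\rho_t^2+R_2^2}-2R_1.\tag{11}$$
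The initial value $\rho_0$ also stochastically dominates $R_2$.

Define the nonincreasing function $g(\rho)=(d/\rho)\mathbf 1\{\rho<\sqrt d/4\}$ and the potential $\Phi_t=\rho_t-g(\rho_t)$. We have $\mathbf ER_2^{-2}\le1$ and $\Pr[R_2<\sqrt d/4]\le\min\{1/2,e^{-cd}\}$. Cauchy–Schwarz gives $\mathbf Eg(R_2)=O(1)$. By (11), in an active round,
$$\Phi_{t+1}-\Phi_t\ge\Big(\sqrt{\rho_t^2+R_2^2}-\rho_t\Big)+g(\rho_t)-2R_1-g(R_2).$$
If $\rho_t\ge\sqrt d/4$, the first term has expectation at least $cd/\rho_t$. Otherwise the second term equals $d/\rho_t$. Combining this with (10),
$$\mathbf E[\Phi_{t+1}-\Phi_t\mid W_t]\ge\frac{cd}{K\|v_t\|}-C\sqrt k\,\mathrm{err}(W_t).$$
By (3) and $d\le\bar\epsilon T$, we have $\mathbf E[\Phi_T-\Phi_0]\le2\sqrt{d\bar\epsilon T}+O(1)=O(\bar\epsilon T)$. Summing over $t$ proves the first claim.

For the second claim, put $r=1/(10K)$. If $\|v_T\|\le r$, then this value was set by the initialization or by an active round, and was followed by some number $j\ge0$ of inactive rounds. Let $R_2$ be the variable from the time the value was set, so $R_2\le r$. By (10) and (11), while the value persists, each round is active with conditional probability at least $R_2/(Kr)$. Therefore
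$$\Pr[\|v_T\|\le r]\le\sum_{j\ge0}\mathbf E\Big[\mathbf 1\{R_2\le r\}\Big(1-\frac{R_2}{Kr}\Big)^j\Big]\le Kr\,\mathbf E\frac1{R_2}\le\frac1{10}.\qquad∎$$

### D.2 The Final Classifier

We bound $\mathbf EL(W_T)$ by the suffix-averaging argument of [SZ13]. The perceptron takes unit steps along stochastic subgradients of $L$ whose second moment is at most $2d$. Let $S_j$ be the average of $\mathbf EL(W_t)$ over $T-j\le t\le T$. Telescoping $\|W_t-W_{T-j}\|^2$ over these rounds gives $S_j\le\mathbf EL(W_{T-j})+d$. Hence
$$jS_{j-1}=(j+1)S_j-\mathbf EL(W_{T-j})\le jS_j+d .$$
By (2), $S_T\le kd$ and $\mathbf E\|W_T\|^2\le kd+2dT$. So $\mathbf EL(W_T)=S_0\le kd+d(1+\ln(T+1))$.

Let $d=4k$ and $T\le2^{2^k}$. By Markov's inequality and Lemma 4.1, with probability at least $0.7$ the matrix $W_T$ satisfies
$$r_{k-1}\ge\frac1{10K},\qquad18KL(W_T)\le\lambda:=k^{C}2^k,\qquad r_1^2\le20(kd+2dT).$$
Suppose also that $\mathrm{err}(W_T)\le1/(10kK)$. Lemma 2.2 gives $r_i\ge kr_{i+1}$, so $r_{k-1-m}\ge2\lambda$ for $m=\lceil\log_k(20K\lambda)\rceil=O(k/\ln k)$. Squaring through the remaining indices gives $r_1\ge2^{2^{k-2-m}}$. This contradicts the upper bound on $r_1$ unless $T\ge2^{2^{k-O(k/\ln k)}}$. ∎

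## E Omitted Details from Section 5

### E.1 Proof of Lemma 5.1

For a node $a$, the *partial score* of a leaf below $a$ is the sum of its score terms at levels greater than $|a|$. Let $M_a$ be the largest partial score. Let $\Delta_a$ be $M_a$ minus the partial score of the leaf reached from $a$ by following the signs of $x$.

Let $|a|=l-1$. Denote by $a'$ the child selected by the sign of $x_a$, and by $a''$ the other child. Put $Y_l=s_l|x_a|$ for $l\ge2$, and $Y_1=\mathrm{sign}(\xi\cdot x)\,v\cdot x$. Then
$$\Delta_a=\Delta_{a'}+(M_{a''}-M_{a'}-2Y_l)_+ .$$
The variables $M_{a'},M_{a''},Y_l$ are independent, and the first two have the same law. Writing $\lambda_l$ for the expectation of the last term, we get
$$\mathbf E\Delta_a=\sum_{l>|a|}\lambda_l,\qquad L=\sum_{l=1}^h\lambda_l .$$

Put $b_1=\|v\|$ and $b_l=|s_l|$ for $l\ge2$, so that $|Y_l|$ is distributed as $|\mathcal N(0,b_l^2)|$. Let $l<h$ and $b_{l+1}>0$. Conditionally on all other coordinates, $M_{a'}$ has the form $|s_{l+1}x_{a'}+\alpha|+\alpha'$. Its density is thus at most $0.8/b_{l+1}$. By symmetry, $\Pr[M_{a''}-M_{a'}>b_{l+1}/4]\ge0.3$. Independently, $2|Y_l|\le b_{l+1}/8$ with probability at least $cb_{l+1}/(b_l+b_{l+1})$. Hence, with $0/0=0$,
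$$\lambda_l\ge c_0\,\frac{b_{l+1}^2}{b_l+b_{l+1}},\qquad\text{and so}\qquad\sum_{l<h}\frac{b_{l+1}^2}{b_l+b_{l+1}}\le\Lambda.\tag{12}$$

Suppose $b_1,\dots,b_m$ all exceed $4\Lambda$. Then (12) gives $b_l/(2\Lambda)\ge(b_{l+1}/(2\Lambda))^2$ for $l<m$, so $b_1\ge2\Lambda\cdot2^{2^{m-1}}$.

Otherwise $b_j\le4\Lambda$ for some $j\le m$. Let $\Sigma=\sum_{l>j}b_l$. Cauchy–Schwarz and (12) give $\Sigma^2\le\Lambda(2\Sigma+4\Lambda)$, so $\Sigma\le4\Lambda$. ∎

### E.2 Proof of Lemma 5.2

Implied constants in this proof depend on $A$. Take $\Lambda=Ah/c_0$. For large $k$ we have $N^2<2^{2^{m-1}}$, so Lemma 5.1 gives $\sum_{l>m}s_l=O(h)$. Set $m'=\lceil(m+h)/2\rceil$ and $\varsigma^2=\sum_{l>m'}s_l^2$.

For a node $a$ of length $m$, we have $\mathbf EM_a=\mu\sum_{l>m}s_l+\mathbf E\Delta_a=O(h)$. Choose one leaf below each of its $2^{m'-m}$ descendants of length $m'$. The partial scores of these leaves have pairwise $L_2$ distances at least $\varsigma$. By Fact A.4, $\mathbf EM_a\ge c\varsigma\sqrt{m'-m}$. Hence $\varsigma^2=O(h)$.

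Now let $a$ be the node of length $m'$ on the path to $f(x)$. Its identity is independent of the coordinates in its subtree. By (12), the bound $s_l\ge1/2$, and Cauchy–Schwarz,
$$\mathbf E\Delta_a\ge\frac{c_0}4\sum_{m'<l<h}\frac1{s_l+s_{l+1}}\ge\frac{c_0(h-m'-1)^2}{8\sum_{l>m}s_l}=\Omega(h).$$

The variable $\Delta_a$ is the difference between $M_a$ and a variable distributed as $\sum_{l>m'}s_l|g_l|$, with independent standard Gaussians $g_l$. Each of the two is distributed as a $\varsigma$-Lipschitz function of a Gaussian vector. Fact A.4 and a union bound give $\Pr[\Delta_a\le1]\le e^{-\Omega(h)}$. Finally, $\Delta_\emptyset\ge\Delta_a$. ∎

### E.3 Proof of Theorem 1.4(2)

Let $\overline W$ be the average of $W$ over $\mathcal G$. This is the orthogonal projection of $W$ onto the matrices $W(s)$. We show that SGD makes nearly the same predictions as this projection.

Write $W_{t+1}=W_t-\eta_tg_t$ and $S=\sum_t\eta_t\le N$. The function $\mathrm{CE}$ is nonnegative and $1$-smooth, with $\mathrm{CE}(0)=\ln k$. The variance of $g_t$ is at most $2d/b$. Summing the standard descent inequality gives
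$$\sum_t\eta_t\,\mathbf E\|\nabla\mathrm{CE}(W_t)\|^2\le2\ln k+\frac{2d}b\sum_t\eta_t^2 .$$
For a convergent schedule and large $k$, both this sum and $\sum_t\eta_t^2\,\mathbf E\|g_t\|^2$ are therefore at most $S/k^3$.

Let $\Pi$ be either the identity or the projection $W\mapsto W-\overline W$. By convexity,
$$\mathbf E\|\Pi W_{t+1}\|^2\le\mathbf E\|\Pi W_t\|^2-2\eta_t\,\mathbf E\big[\mathrm{CE}(W_t)-\mathrm{CE}(W_t-\Pi W_t)\big]+\eta_t^2\,\mathbf E\|g_t\|^2 .$$
Summing these inequalities, the returned iterate $W$ satisfies
$$\mathbf E\,\mathrm{CE}(W)\le h,\qquad\mathbf E\|W\|^2\le2hS,$$
$$\mathbf E\big[\mathrm{CE}(W)-\mathrm{CE}(\overline W)\big]\le k^{-3},\qquad\mathbf E\|\nabla\mathrm{CE}(W)\|^2\le k^{-3}.$$
All four random variables are nonnegative. With probability at least $0.992$, each is at most $500$ times its bound. Condition on this event.

The gradient $\nabla\mathrm{CE}(\overline W)$ is $\mathcal G$-invariant, so it is orthogonal to $W-\overline W$. The difference $\mathrm{CE}(W)-\mathrm{CE}(\overline W)$ is thus the Bregman divergence of $\mathrm{CE}$, which equals $\mathrm{KL}(P_{\overline W}\|P_W)$. Pinsker's inequality gives
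$$\mathbf E_x\|p_W(x)-p_{\overline W}(x)\|_1^2=O(k^{-3}).\tag{13}$$
The gradients at $W$ and $\overline W$ differ by $\mathbf E[(p_W-p_{\overline W})x^\top]$. By Bessel's inequality and (13), $\|\nabla\mathrm{CE}(\overline W)\|=O(k^{-3/2})$.

Write $\overline W=W(s)$. Since $\|W(s)\|^2=k\|s\|^2$, equation (4) gives $q_ls_l=\mu\pm O(1/k)$, so $s_l\ge1/2$. We also have $s_1\le\|W\|\le N^2$ and $L(\overline W)\le\mathrm{CE}(W)\le500h$. Thus Lemma 5.2 applies to $\overline W$.

Suppose that $f_W(x)=f(x)$, while the top class under $\overline W$ outscores $f(x)$ by more than $1$. That class has softmax probability at least $1/k$, so $\|p_W(x)-p_{\overline W}(x)\|_1\ge(1-1/e)/k$. By (13), this happens with probability $O(1/k)$. The accuracy of $W$ is therefore at most $k^{-c}+O(1/k)$. ∎

### E.4 Proof of Theorem 1.4(3)

We may assume $n=\lfloor N\rfloor$. Choose $\xi$ uniformly from the unit circle of $V$. Average the estimator's output over $\mathcal G_0$, which requires no knowledge of $\xi$ and does not increase $\mathrm{CE}$. The result is some $W(v,s)$. Let $\mathcal L>0$ be its cross-entropy, and apply Lemma 5.1 with $\Lambda=\mathcal L/c_0$.

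Suppose the first alternative holds, and let $\theta=\angle(v,\xi)$. Jensen's inequality, applied to $M_{a''}-M_{a'}$ at the root, gives
$$\mathcal L\ge\lambda_1\ge2\,\mathbf E(-Y_1)_+=\mu\|v\|(1-\cos\theta)\ge\tfrac12\mu\|v\|\sin^2\theta .$$
Hence $\sin^2\theta=O(2^{-2^{m-1}})$, which is less than $(4en)^{-2}$ for large $k$. By Fact A.1 with $D=1$, this has probability at most $1/2$.

Suppose the second alternative holds. In the softmax denominator, keep only the $2^{h-m}$ leaves that share their first $m$ signs with $f(x)$. Their partial scores average to zero. Jensen's inequality gives
$$\mathcal L\ge(h-m)\ln2-\mu\sum_{l>m}|s_l|\ge(h-m)\ln2-4\mathcal L/c_0 .$$
So $\mathcal L=\Omega(\ln k)$ with probability at least $1/2$. Passing from the limit to $P_{W^{(M)}}$ completes the proof. ∎
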